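# Global Convergence of the GM Algorithm on Matrix Pencils: True for the First Eigenvector, False for the Second

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GM algorithm of Gao, Ye, Li and Xia extracts minor components with a constant learning rate. It was put forward as globally convergent and as extendable to generalized eigenvectors, but it was analyzed only when one matrix of the pencil is the identity. We ask whether the two properties hold together. For the first eigenvector they do: the condition $\eta\|A\|\|B\|\le1/3$ suffices for every positive definite pencil. For the second eigenvector they do not. For every learning rate $0<\eta<1/2$, however small, we construct an open set of $3\times3$ pencils, with norms close to one and well separated generalized eigenvalues, on which the second weight vector has an attracting periodic orbit. We also give a remedy. If each update is divided by the cumulative squared norm of the weight vectors, any number of eigenvectors are extracted simultaneously from almost every initial matrix under the same bound $1/3$. Repeated eigenvalues are allowed.

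*Keywords:* generalized eigen-decomposition, minor component analysis, deflation, global convergence, attracting periodic orbit

## 1. Introduction

Minor component analysis (MCA) looks for the directions in which data have least variance, as is needed in curve and surface fitting [2]. When an MCA learning rule has a constant learning rate, its limiting differential equation can be misleading. Such rules are therefore studied through their deterministic discrete-time (DDT) systems [3,4].

Gao, Ye, Li and Xia [1] obtained an MCA rule, called GM, from the generalized eigen-decomposition of a pencil $(A,B)$. Its update direction is that of Chatterjee et al. [5], who used decreasing learning rates. The new ingredient is a division by the squared norm of the weight vector, which allows one constant rate to serve for initial weights of every size. The analysis in [1] takes $B=I$ and treats each weight vector after the earlier ones have reached their limits. For other pencils, [1] refers to the simulations in [6].

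The general case is harder because $A$ and $B$ need not commute, so the update has no fixed eigenbasis. The DDT analyses in [7,8] concern rules that use the inverse of one of the matrices. Among inverse-free rules, that of Gemp et al. [9] converges globally with decreasing steps, explicit renormalization and simple leading eigenvalues. For the ordinary eigenproblem, Gao, Li and Lu [10] prove simultaneous convergence of $p$ vectors with a constant step. Their initial region is bounded and their step is of order $4^{-p}/\|A\|$. Cycles and chaos are known for gradient methods with large steps [11,12].

We ask whether GM remains globally convergent on a general pencil, and obtain three results.

1. The first weight vector converges globally under a condition involving only $\|A\|$ and $\|B\|$.
2. No condition of this kind works for the second weight vector. It can be trapped by a stable cycle at an arbitrarily small learning rate, although its update direction is a gradient.
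3. A small change of the denominator restores global convergence for all weight vectors at once. The admissible rate does not depend on their number, their initial size, the dimension, the eigenvalue gaps or the condition numbers.

Section 2 defines the algorithms and Section 3 contains the analysis. Section 4 discusses examples and limitations, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2. The Algorithm

Let $A$ and $B$ be symmetric positive definite $n\times n$ matrices. Norms are Euclidean or spectral, and $M[w]$ means $w^TMw$. Let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $Bv=\mu Av$. We seek vectors $v_1,\dots,v_p$, $p\le n$, with
$$Bv_j=\mu_jAv_j,\qquad v_i^TAv_j=\delta_{ij}.\tag{1}$$
These are the minor generalized eigenvectors of $(A,B)$. For $W=[w_1,\dots,w_p]$ put
$$\Delta_j(W)=2Bw_j-\sum_{i\le j}\big(Aw_iw_i^TB+Bw_iw_i^TA\big)w_j .$$
The GM algorithm, equation (7) of [1], is
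$$w_j(k+1)=w_j(k)+\eta\,\frac{\Delta_j(W(k))}{\|w_j(k)\|^2}.\tag{2}$$
We also study its cumulative version
$$w_j(k+1)=w_j(k)+\eta\,\frac{\Delta_j(W(k))}{\sum_{i\le j}\|w_i(k)\|^2}.\tag{3}$$
The two rules agree for $j=1$. In both, all columns are updated together, and no column depends on a later one.

If $w_i=v_i$ for $i<j$, then $\Delta_j=\frac12\nabla J_j(w_j)$, where
$$J_j(w)=2C_j[w]-A[w]B[w],\qquad C_j=B-\sum_{i<j}\mu_iAv_iv_i^TA.\tag{4}$$
Since $B=\sum_{i\le n}\mu_iAv_iv_i^TA$, we have $0\preceq C_j\preceq B$.

**Remark 1.** The effective step $\eta/\|w_j\|^2$ in (2) is unbounded near the origin. The first column is repelled from the origin because $C_1=B$ is definite. The second can approach it along the kernel of $C_2$.

## 3. Theoretical Analysis

We first prove convergence of (3), and hence of the first column of (2), under the condition
$$0<\eta\|A\|\|B\|\le\tfrac13.\tag{5}$$
Replace $(W,A,B,\eta)$ by $(\|A\|^{1/2}W,\ A/\|A\|,\ 2\eta\|A\|B,\ \frac12)$. This preserves both algorithms. In Lemmas 1–3 and the proof of Theorem 1 we therefore assume $\eta=\frac12$, $\|A\|=1$ and $\|B\|\le\frac23$. With the earlier columns at their limits, (3) becomes
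$$\Phi(w)=w+\frac{\nabla J_j(w)}{4(\|w\|^2+\sigma)},\qquad \sigma=\sum_{i<j}\|v_i\|^2 .\tag{6}$$
For $j\ge2$ we have $\sigma\ge A[v_1]=1$.

**Lemma 1.** *Let $j=1$. Every nonzero orbit of $\Phi$ enters the set $\{\|w\|^2\ge8/9\}$ and stays there. On this set,*
$$J_1(\Phi(w))-J_1(w)\ge\tfrac17\|\Phi(w)-w\|^2 .$$

*Proof:* See the Appendix.

**Lemma 2.** *Let $j\ge2$. For every $w$,*
$$J_j(\Phi(w))-J_j(w)\ge2\|\Phi(w)-w\|^2 .$$

*Proof:* See the Appendix.

**Lemma 3.** *Run (3) with $w_1(0)\ne0$. Suppose that the columns $i<j$ converge geometrically to vectors satisfying (1). Then $w_j(k)$ converges to a critical point $v$ of $J_j$. If $v\ne0$, which is always so for $j=1$, then $v$ is a generalized eigenvector and the convergence is geometric. Either $v_j=v$ satisfies (1), or $\nabla^2J_j(v)$ has a positive eigenvalue.*

*Proof:* See the Appendix.

**Theorem 1.** *Let $A,B$ be symmetric positive definite, and assume (5).*

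*(a) The first column of (2) converges geometrically to a generalized eigenvector from every nonzero initial vector. For almost every initial vector the eigenvalue is $\mu_1$.*

*(b) For almost every $W(0)\in\mathbb R^{n\times p}$, algorithm (3) converges geometrically to a matrix satisfying (1). In particular, $B[w_j(k)]\to\mu_j$.*

*Proof:* We use induction over the columns, as in [10], and the saddle-avoidance argument of [13,14].

The update $\Psi$ of the first $j$ columns is rational, with a block triangular Jacobian. As $w_1\to0$ along a unit vector $u$, the first diagonal block multiplied by $\|w_1\|^2$ tends to the invertible matrix $B(I-2uu^T)$. For $i\ge2$, when $w_i=0$ and the earlier columns are small, the $i$th block is $I+(B+o(1))/\sum_{l<i}\|w_l\|^2$, which is also invertible. So $\det\Psi'$ is a nonzero rational function, and preimages of null sets under $\Psi$ are null.

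Consider a fixed point at which $\Psi'$ has an eigenvalue of modulus greater than one. In a small neighborhood, a difference of two points that lies in the unstable cone stays in that cone and grows geometrically. The points whose orbits never leave the neighborhood therefore lie on a Lipschitz graph of positive codimension, which is null. Countably many such neighborhoods cover all fixed points of this kind. Hence the initial matrices that converge to any of them form a null set.

Suppose the first $j-1$ columns converge as claimed. By Lemma 3, the first $j$ columns converge to a fixed point of $\Psi$. There the last diagonal block is $I+\nabla^2J_j(v)/(4(\|v\|^2+\sigma))$. It has an eigenvalue greater than one unless $v$ satisfies (1). This completes the induction. The case $j=1$, with Lemma 3, gives (a). ∎

We now construct a cycle for the second column of (2). Fix $0<\eta<\frac12$, and put $\rho=1-2\eta$ and $\gamma=\eta/(2\rho)$. For small $\varepsilon,\omega>0$ and small real $\zeta$, define
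$$D=\begin{pmatrix}0&2\\2&1\end{pmatrix},\qquad S=\begin{pmatrix}0&2\\2&12+\zeta\end{pmatrix},\qquad f=\begin{pmatrix}1\\-2\sqrt\varepsilon\end{pmatrix},$$
$$A_0=I+\sqrt\varepsilon D+\varepsilon S,\qquad B_0=I-\sqrt\varepsilon D,$$
$$A=\begin{pmatrix}A_0&\omega f/2\\ \omega f^T/2&\omega^2/2\end{pmatrix},\qquad B=\begin{pmatrix}B_0&\omega f\\ \omega f^T&\omega^2\end{pmatrix}.\tag{7}$$
Here $B_0-ff^T=\kappa e_2e_2^T$ with $\kappa=1-\sqrt\varepsilon-4\varepsilon$. Taking Schur complements shows that $A\succ0$, $B\succeq0$, and the generalized eigenvalues are $2$, $1+O(\sqrt\varepsilon)$ and $0$. Moreover, $v_1=\sqrt2\,e_3/\omega$ and $C_2=\kappa e_2e_2^T$. We will make $B$ definite at the end.

Set $w_1=v_1$ and $w_2=\sqrt{2\eta\kappa/\rho}\,(x,\omega X)$, where $x=(y,z)\in\mathbb R^2$. With $\nu=\omega^2$, algorithm (2) becomes the odd map $\mathcal F_\nu$ given by
$$\begin{aligned}x^+&=x+\frac{\rho ze_2-\eta b\,(A_0x+\frac12\nu Xf)-\eta a\,(B_0x+\nu Xf)}{\|x\|^2+\nu X^2},\\ X^+&=X-\frac{\eta\,(a+\frac12b)(f^Tx+\nu X)}{\|x\|^2+\nu X^2},\end{aligned}\tag{8}$$
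where $a=A_0[x]+\nu Xf^Tx+\frac12\nu^2X^2$ and $b=B_0[x]+2\nu Xf^Tx+\nu^2X^2$.

At $\nu=0$ this has the form $\mathcal F_0(x,X)=(F(x),X+\psi(x))$, with
$$F(x)=\rho\Big(x+\varepsilon G(x)+\frac{z\,e_2}{\|x\|^2}\Big),\qquad G=-\gamma\,\frac{\nabla\big(Q-\sqrt\varepsilon\,S[x]D[x]\big)}{\|x\|^2},\tag{9}$$
$$Q=S[x]\|x\|^2-D[x]^2=4y^3z+(\zeta-4)y^2z^2-4yz^3+(11+\zeta)z^4 .$$
The quartic $Q$ was chosen for two properties. The first is
$$\partial_z\big(\partial_yQ/\|x\|^2\big)=-\zeta\quad\text{at }x=(1,-1).\tag{10}$$
The second is that, for $\zeta=0$, its angular derivative
$$\partial_\theta Q=4\big[y(y^3-2y^2z-6yz^2+13z^3)+z^4\big]$$
is positive on the closed first quadrant of the unit circle. This follows from
$$u^3-2u^2-6u+13=(u-\tfrac94)^2(u+\tfrac52)+\tfrac3{16}u+\tfrac{11}{32}.$$
Let $\Theta_\zeta$ solve $\dot\Theta=\gamma\,\partial_\theta Q(\cos\Theta,\sin\Theta)$ with $\Theta(0)=0$. By the second property, there is $\tau_0>0$ with $\Theta_0(\tau_0/2)=\pi/2$ and $\dot\Theta_0(\tau_0/2)>0$.

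The intended orbit starts far out on the positive $z$-axis and turns through a right angle while it shrinks. It then follows the $y$-axis toward the origin, where the singular term in (9) throws it far out on the negative $z$-axis. The approach to the origin is strongly expanding. Property (10) allows the last step to cancel this expansion exactly. The plan follows the classical creation of sinks near a homoclinic tangency [15], although no result of that theory is used.

Let $(s,\zeta,\xi,\tau)$ range over a small closed box centered at $(-1,0,\frac12,\tau_0)$. For a large integer $N$ put
$$\varepsilon=\tau/N,\qquad\delta=\rho^{\xi N}.$$
In Lemmas 4–6 and their proofs, asymptotic notation refers to $N\to\infty$ and is uniform on the box. The letters $c,C$ denote positive constants independent of $N$. A *tangent solution* along an orbit $(x_k)$ is a sequence satisfying $V_{k+1}=F'(x_k)V_k$.

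**Lemma 4.** *For large $N$, the map $F$ has an orbit $x_0,\dots,x_N=\delta(1,s)$ that depends continuously on the four parameters and has the following properties.*

*(a) $\|x_k\|\asymp\delta\rho^{k-N}$, and $\arg x_0=\Theta_\zeta((1-\xi)\tau)+o(1)$.*

*(b) There is a tangent solution $T$ with $T_N=x_N$ and $T_k=x_k+o(\|x_k\|)$. The angle between $T_0$ and $x_0$ is at least $c\varepsilon$.*

*(c) The tangent solution $Y$ with $Y_0=x_0$ equals $c_1T-c_2U$, where $c_1=1+o(1)$ and $c\varepsilon\le c_2\le1$. The tangent solution $U$ satisfies $\|U_k\|\ge c\max(\|x_k\|,\|x_k\|^{-1})$. The lines spanned by $U_k$ and $x_k$ make an angle of at least $c$, and $U_k/\|U_k\|=e_2+o(1)$ when $\|x_k\|\le1$.*

*(d) $Y_N=-K(\iota,1)$ with $K\ge\exp(cN^2)$ and $\iota=O(\delta^2)$. Also, $Y_k=O(K\delta^2)$ for $k<N$.*

*Proof:* See the Appendix.

**Lemma 5.** *For large $N$ the parameters can be chosen, tending to the center of the box, so that $F^{N+1}(x_0)=-x_0$ and $Y_{N+1}=0$. The eigenvalues of $(F^{N+1})'(x_0)$ are then $0$ and $o(1)$.*

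*Proof:* See the Appendix.

**Lemma 6.** *Fix a large $N$ and the parameters of Lemma 5. For all sufficiently small $\nu>0$, the map $-\mathcal F_\nu^{N+1}$ has a fixed point at which all three eigenvalues lie inside the unit circle. Its planar part tends to $x_0$ as $\nu\to0$.*

*Proof:* See the Appendix.

**Theorem 2.** *Let $0<\eta<\frac12$, $n\ge3$ and $0<\epsilon_0<1$. There is a nonempty open set of symmetric positive definite $n\times n$ pencils with the following properties.*

*(a) The numbers $\|A\|,\|B\|,\mu_1,\mu_2,\mu_3$ are within $\epsilon_0$ of $1,1,2,1,0$ respectively.*

*(b) Algorithm (2) with two columns has a periodic orbit whose multipliers all lie inside the unit circle. On this orbit $w_1=v_1$, while $\|w_2\|$ takes values below $\epsilon_0$ and above $1/\epsilon_0$.*

*In particular, the second column fails to converge for an open set of initial matrices.*

*Proof:* Take (7) with $N$ large and then $\omega$ small. Since $\mathcal F_\nu$ is odd, Lemma 6 gives an orbit of period $2(N+1)$ for the second column, with multipliers inside the unit circle. Lemma 4(a) gives the range of its norm.

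If $n>3$, use $A\oplus I$ and $B\oplus0$. In the linearization, each new coordinate of the second column decouples and is multiplied at each step by $1-\eta B[w_2]/\|w_2\|^2\in(0,1)$.

The Jacobian of the first column at $v_1$ is $I+\eta H/\|v_1\|^2$, where
$$H=B-\mu_1A-4\mu_1Av_1v_1^TA .$$
In an $A$-orthonormal eigenbasis one sees that $-4\mu_1A\preceq H\prec0$. Since $\mu_1/\|v_1\|^2\le\|B\|$ and $\eta\|A\|\|B\|<\frac12$, this Jacobian has spectrum in $(-1,1)$.

The full Jacobian is block triangular, so all multipliers of the two-column orbit lie inside the unit circle. By the implicit function theorem, the orbit persists on a neighborhood of $(A,B)$. This neighborhood contains an open set of positive definite pencils. ∎

**Remark 2.** For $n=3$ both traces in (7) are close to $2$. Thus no bound $\eta\|A\|\|B\|\le c$ or $\eta\operatorname{tr}A\operatorname{tr}B\le c$, with any $c>0$, guarantees almost-everywhere convergence of (2), even when the eigenvalue gaps are of order one.

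**Remark 3.** With $w_1=v_1$, the differential equation for the second column is a time change of the gradient flow of $J_2$. It has no nonconstant periodic orbit, so it cannot detect the cycles of Theorem 2.

## 4. Examples

We report no simulations. Three examples show the scope of the theorems.

First, let $B=I$. The rate $\eta=1/(3\operatorname{tr}A)$ recommended in [1] satisfies (5). At that rate, (3) extracts any number of minor components simultaneously, including those of repeated eigenvalues, and $1/\|w_j(k)\|^2$ tends to the corresponding eigenvalue of $A$.

Second, let $A=B=I$ and $\eta=\frac12$. The first column follows $w\mapsto w/\|w\|^2$, so almost every orbit has period two. The best constant in (5) therefore lies between $\frac13$ and $\frac12$. We have not determined it.

Third, the pencils (7) depend on $\eta$ and are very ill-conditioned, and we give no lower bound on the size of the basin of the cycle. Theorem 2 rules out a guarantee in terms of norms and gaps, but it does not show that failure is frequent. We leave open whether, for each fixed pencil, (2) converges almost everywhere once $\eta$ is small enough.

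## 5. Conclusions

Division by the squared weight norm makes the GM algorithm globally convergent for the first generalized eigenvector of every positive definite pencil. After deflation, the same division can create stable cycles at arbitrarily small learning rates. Dividing by the cumulative squared norm removes this failure at the cost of one scalar addition per column. These results concern the DDT system; the stochastic algorithm is not analyzed here.

## Appendix

In the first three proofs write $t=\|w\|^2$, $a=A[w]\le t$, $b=B[w]\le\frac23t$, $d=\Phi(w)-w$ and $m=\Phi(w)+w$. Expanding (4) and using (6) gives the identity
$$J_j(w+d)-J_j(w)=4(t+\sigma)\|d\|^2+2C_j[d]-aB[d]-bA[d]-(d^TAm)(d^TBm).\tag{11}$$

**Proof of Lemma 1.** Put $\beta=b/t$, so that $\lambda_{\min}(B)\le\beta\le\frac23$. Since $w^T\Phi(w)=t+\beta(1-a)$,
$$\|\Phi(w)\|\ge(1-\beta)\sqrt t+\beta/\sqrt t .$$
The norm thus increases by at least a fixed amount when $t<\frac89$, and it does not decrease when $t\le1$. For $t\ge1$ the right side is at least $\sqrt t/3+2/(3\sqrt t)\ge\sqrt{8/9}$. This proves the first claim.

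Now let $t\ge\frac89$. Put $\alpha=2-a$, and write $B[d]=\frac23r^2\|d\|^2$ with $0\le r\le1$. By Cauchy–Schwarz, $|d^TBm|\le\frac23r\|d\|\|m\|$ and $|d^TAm|\le\|d\|\sqrt{A[m]}$. Hence (11) is at least $\frac23E\|d\|^2$, where
$$E=5t+\alpha r^2-r\|m\|\sqrt{A[m]},\qquad m=\Big(2I-\frac\beta2A\Big)w+\frac\alpha{2t}Bw .$$

If $\alpha\le0$, the matrix applied to $w$ in $m$ lies between $0$ and $2I$. Then $\|m\|^2\le4t$, and $E\ge t+\alpha\ge2$.

If $\alpha>0$, put $q=\alpha/(3\sqrt t)$. Then $\|m\|\le2\sqrt t+q$ and $\sqrt{A[m]}\le2\sqrt a+q$. Since $q^2\le\alpha/4$,
$$\|m\|\sqrt{A[m]}\le\Pi:=2a+2t+\tfrac{19}{12}\alpha .$$
We have $\Pi\ge2\alpha$, so $\alpha r^2-\Pi r$ is smallest on $[0,1]$ at $r=1$. Therefore
$$E\ge3t-\tfrac{17}{12}a-\tfrac76\ge\tfrac{19}{12}\cdot\tfrac89-\tfrac76=\tfrac{13}{54}.$$
Finally, $\frac23\cdot\frac{13}{54}>\frac17$. ∎

**Proof of Lemma 2.** We have
$$m=\Big(2I+\frac{2C_j-bA-aB}{2(t+\sigma)}\Big)w .$$
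This symmetric matrix lies between $0$ and $\big(2+\frac2{3(t+1)}\big)I$. Hence $\|m\|^2\le4t+\frac83+\frac19$, and (11) is at least
$$\Big[4t+4-\tfrac43t-\tfrac23\big(4t+\tfrac{25}9\big)\Big]\|d\|^2\ge2\|d\|^2 .\qquad∎$$

**Proof of Lemma 3.** Complete $v_1,\dots,v_{j-1}$ to an $A$-orthonormal eigenbasis, and let $\alpha_i$ be the coordinates of $w$. The equation $\nabla J_j=0$ reads
$$(b+a\mu_i)\alpha_i=0\quad(i<j),\qquad\big((2-a)\mu_i-b\big)\alpha_i=0\quad(i\ge j).$$
So the critical set consists of the origin and the ellipsoids
$$E_\mu=\{v:\ Bv=\mu Av,\ A[v]=1,\ v_i^TAv=0\text{ for }i<j\},\qquad\mu\in\{\mu_j,\dots,\mu_n\}.$$
The function $J_j$ equals $\mu$ on $E_\mu$.

At $v\in E_\mu$, choose the eigenbasis to contain $v$. The form $\frac12\nabla^2J_j(v)$ is then diagonal. Its entries are $-\mu-\mu_i$ for $i<j$, then $-4\mu$ in the direction $v$, and $\mu_i-\mu$ in the remaining directions. It has a positive entry if $\mu<\mu_j$. The Hessian at the origin is $4C_j$, which also has a positive eigenvalue. The kernel of the Hessian at $v$ is exactly the tangent space of $E_\mu$. Consequently, near $E_\mu$,
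$$|J_j-\mu|\le C\|\nabla J_j\|^2.\tag{12}$$

By Lemma 1 the denominators in (3) are eventually at least $\frac89$. When $\|w_j\|$ is large, its update is $Pw_j+O(1)$, where
$$P=I-\frac{bA+aB}{2\sum_{i\le j}\|w_i\|^2}$$
has spectrum in $[0,1-c]$ for some $c>0$. Thus $w_j(k)$ is bounded, and $w_j(k+1)=\Phi(w_j(k))+O(\vartheta^k)$ for some $0<\vartheta<1$.

Write $J(k)$ and $g(k)$ for $J_j$ and $\|\nabla J_j\|$ at $w_j(k)$. Lemmas 1 and 2 give, for large $k$,
$$J(k+1)\ge J(k)+c\,g(k)^2-C\vartheta^k.$$
So $J(k)$ converges and $g(k)\to0$. The orbit therefore approaches the origin or a single $E_\mu$. For $j=1$ the origin is excluded by Lemma 1.

In the second case put $r(k)=\mu-J(k)+C'\vartheta^k$, with $C'$ large. Then $r(k)\to0$, and (12) gives
$$r(k)-r(k+1)\ge c\,g(k)^2+\vartheta^k\ge c'|r(k)|.$$
Hence $r(k)$, $g(k)$ and the step lengths decay geometrically, and $w_j(k)$ converges geometrically to a point of $E_\mu$. ∎

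**Proof of Lemma 4.** We construct the orbit backward from $x_N$.

*The inner part.* For $y>0$ use the coordinates $u=\log y$ and $s=z/y$. Evaluate the components $G_1,G_2$ of $G$ at $(1,s)$. Then (9) reads
$$y_{k+1}=\rho y_k(1+\varepsilon G_1),\qquad s_{k+1}=s_k+\varepsilon g(s_k)+M_k\chi(s_k),\tag{13}$$
where
$$M_k=\frac{\rho^2}{y_{k+1}^2},\qquad g=\frac{G_2-sG_1}{1+\varepsilon G_1},\qquad\chi=\frac{s(1+\varepsilon G_1)}{1+s^2}.$$
We have $g(0)=-4\gamma+o(1)$. Fix a small interval about $s=0$ on which $-5\gamma\le g\le-3\gamma$ and $\frac12\le\chi'\le2$ for large $N$. On this interval the right side of the second equation in (13) increases with $s_k$. Given $x_{k+1}$, solve that equation for $s_k$ in the interval, and then find $y_k$. The solution satisfies
$$s_k=\frac{s_{k+1}-\varepsilon g(s_k)}{1+\vartheta_kM_k},\qquad\tfrac12\le\vartheta_k\le2.\tag{14}$$
Continue backward until the first index $k_0$ with $y_{k_0}\ge N^2$.

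At each backward step $M_k$ is multiplied by $\rho^2(1+O(\varepsilon))$. Thus $k_0=(1-\xi)N+O(\log N)$, and only $O(\log N)$ inner indices have $M_k<1$. By (14), $s_{N-1}=O(\delta^2)$. For $k_0\le k\le N-2$, induction gives
$$s_k\asymp\varepsilon/M_k\ \text{ if }M_k\ge1,\qquad0<s_k\le C\varepsilon\big(1+\log(1/M_k)\big)\ \text{ if }M_k<1.\tag{15}$$
These bounds, with the intermediate value theorem, also show that each step has a solution in the chosen interval.

*The outer part.* By the contraction principle, a point of norm at least $2N$ has exactly one preimage of norm at least $N$. Use this preimage for $k<k_0$. The inner and outer rules agree near $k_0$, so the orbit is continuous in the parameters.

In the polar coordinates $(\log r,\theta)$, the map $F$ adds the vector
$$(\log\rho,0)+\varepsilon\big(\phi_1(\theta),\phi_2(\theta)\big)+O(r^{-2}).$$
Here $\phi_1,\phi_2$ are bounded in $C^1$, $\phi_2=-\gamma\,\partial_\theta Q+o(1)$, and the remainder is $O(r^{-2})$ in $C^1$. The remainders sum to $O(N^{-4})$ over the outer part. Convergence of Euler's method, together with (13) and (15), now gives (a). In these coordinates, the derivative over any stretch of the outer part, and its inverse, have the form
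$$\begin{pmatrix}1&O(1)\\0&\exp O(1)\end{pmatrix}+O(N^{-4}).\tag{16}$$

*The solution $T$.* On the inner part, tangent solutions obey
$$\dot u_{k+1}=\dot u_k+O(\varepsilon)\dot s_k,\qquad\dot s_{k+1}=\Lambda_k\dot s_k-\pi_k\dot u_{k+1},\tag{17}$$
with $\Lambda_k=1+O(\varepsilon)+M_k\chi'(s_k)$ and $\pi_k=2M_k\chi(s_k)$. We have $\pi_{N-1}=O(1)$. For $k\le N-2$, (15) gives $0<\pi_k\le C\varepsilon$, and $\pi_k\ge c\varepsilon$ when $M_k\ge1$.

Solve (17) backward from $(\dot u_N,\dot s_N)=(1,0)$, which represents $T_N=x_N$. Then $\dot s_{N-1}=O(\delta^2)$. As long as $\dot u\in[\frac12,2]$, we get $0<\dot s_k\le C\varepsilon\log N$ for $k\le N-2$. This in turn gives $\dot u_k=1+O(N\varepsilon^2\log N)=1+o(1)$, so both bounds hold throughout the inner part.

At the smallest index with $M_k\ge1$ we have $M_k=O(1)$, and hence $\dot s_k\ge c\varepsilon$. The product of the remaining $\Lambda_k$ is bounded, so $\dot s_{k_0}\ge c\varepsilon$. With (16), this proves (b).

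*The solutions $U$ and $Y$.* Define $U$ by $(\dot u_{k_0},\dot s_{k_0})=(0,1)$. By (16), $Y$ has coordinates $(1,0)+O(N^{-4})$ at $k_0$. Hence $Y=c_1T-c_2U$ with the stated bounds on $c_1,c_2$.

For $U$ put $q_k=|\dot u_k|/\dot s_k$. While $q_k\le1$, (17) gives
$$\dot s_{k+1}\ge(1+M_k/3-C\varepsilon)\,\dot s_k,\qquad q_{k+1}\le\frac{q_k+C\varepsilon}{1+M_k/3-C\varepsilon}.$$
It follows that $q_k=O(\varepsilon\log N)$, $q_N=O(\delta^2)$ and $\dot s_k\ge c\max(1,y_k^{-2})$. Since $\|U_k\|\asymp y_k\dot s_k$, this proves (c) on the inner part. On the outer part it follows from (16).

The numbers $M_k\ge1$ grow geometrically for $\xi N+O(1)$ steps, so $\dot s_N\ge\exp(cN^2)$. This gives the form of $Y_N$. The sequence $y_k\dot s_k$ increases once $M_k$ exceeds a constant, and it is multiplied by at least $c\delta^{-2}$ in the last step. Before $M_k$ exceeds that constant, $F'$ is bounded and $\|Y_k\|\le\exp(CN)$. This proves (d). ∎

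**Proof of Lemma 5.** Write $F'(x_N)(\iota,1)^T=\rho\,(p_1,p_2)^T$. We need the four quantities
$$\delta^2p_2,\qquad\frac{p_1}\varepsilon,\qquad\frac{\log(\|x_0\|/\|F(x_N)\|)}{N\log(1/\rho)},\qquad\arg x_0-\arg(-F(x_N))$$
to vanish. They are continuous on the box. We have
$$F(x_N)=\frac{\rho s}{(1+s^2)\delta}\,e_2+O(\delta).$$
So by Lemma 4 the four quantities converge uniformly to
$$\frac{1-s^2}{(1+s^2)^2},\qquad-\gamma\,\partial_z\frac{\partial_yQ}{\|x\|^2}(1,s),\qquad1-2\xi,\qquad\Theta_\zeta((1-\xi)\tau)-\frac\pi2 .$$
By (10), this limit map vanishes at the center of the box. Its Jacobian there, in the variables $(s,\zeta,\xi,\tau)$, is triangular with diagonal $\frac12,\ \gamma,\ -2,\ \frac12\dot\Theta_0(\tau_0/2)$. The zero is thus nondegenerate. By Brouwer degree, the four quantities have a common zero for every large $N$, and these zeros tend to the center.

Put $R=\|x_0\|\asymp1/\delta$. The singular term in (9) is homogeneous of degree $-1$, and the other terms have degree $1$. Therefore
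$$T_{N+1}=F'(x_N)x_N=-F(x_N)+O(\delta)=x_0+O(\delta).\tag{18}$$
The matrix $(F^{N+1})'(x_0)$ annihilates $x_0$. By Lemma 4(b), its other eigenvalue is
$$\frac{\det(x_0,T_{N+1})}{\det(x_0,T_0)}=O\Big(\frac\delta{\varepsilon R}\Big)=o(1).\qquad∎$$

**Proof of Lemma 6.** *The orbit at $\nu=0$.* From (8),
$$\psi(x)=-\tfrac32\eta y+\eta\sqrt\varepsilon\Big(3z-\frac{yD[x]}{2\|x\|^2}\Big)+O(\varepsilon\|x\|),$$
where the remainder has gradient $O(\varepsilon)$. Since $s\to-1$,
$$\partial_z\psi(x_N)=\big(\tfrac{13}4+o(1)\big)\eta\sqrt\varepsilon.\tag{19}$$

We have $\|x_k\|=O(R\rho^k)$, $y_0=O(\delta)$ and $y_{k+1}=\rho y_k+O(\varepsilon\|x_k\|)$. Thus $\sum_{k\le N}|y_k|=O(\varepsilon R)$. For each fixed $k$ we have $z_k=(1+o(1))R\rho^k$, so $\sum_{k\le N}z_k=(1+o(1))R/(2\eta)$. Consequently,
$$\Gamma:=\sum_{k=0}^N\psi(x_k)=\big(\tfrac32+o(1)\big)\sqrt\varepsilon R .$$
Take $X_0=-\Gamma/2$. Then $X_{N+1}=-X_0$, all $X_k$ are $O(R)$, and
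$$X_k=\big(\tfrac34+o(1)\big)\sqrt\varepsilon R\quad\text{when }\|x_k\|\le1.\tag{20}$$

So $(x_0,X_0)$ is a fixed point of $-\mathcal F_0^{N+1}$ with eigenvalues $0$, $o(1)$ and $-1$. It continues smoothly to small $\nu$. Let $-\lambda(\nu)$ be the continuation of the last eigenvalue. It suffices to prove $\lambda'(0)<0$.

*The derivative of the eigenvalue.* Define row vectors $\ell_k$ by
$$\ell_k=\ell_{k+1}F'(x_k)+\nabla\psi(x_k)^T,\qquad\ell_{N+1}=\ell_0 .$$
They exist and are unique because $1$ is not an eigenvalue of $(F^{N+1})'(x_0)$. The left and right eigenvectors of $(\mathcal F_0^{N+1})'$ for the eigenvalue $1$ are $(\ell_0,1)$ and $e_3$.

At every point, $\partial_X\mathcal F_0=e_3$. Hence the displacement of the orbit does not contribute to $\lambda'(0)$. By (8), at $\nu=0$,
$$\partial_\nu\partial_X\mathcal F_\nu=-\frac{2X}{\|x\|^2}\big(F(x)-x,\ \psi(x)\big)+O(1).$$
First-order perturbation of a simple eigenvalue now gives
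$$\lambda'(0)=\sum_{k=0}^N\Big\{\frac{2X_k}{\|x_k\|^2}\big[\ell_{k+1}(x_k-x_{k+1})-\psi(x_k)\big]+O(1+\|\ell_{k+1}\|)\Big\}.\tag{21}$$

*Estimates for $\ell_k$.* Every tangent solution $V$ satisfies
$$\ell_kV_k=\ell_0V_{N+1}+\sum_{i=k}^N\nabla\psi(x_i)^TV_i .$$
Put $Z=\frac{13}4\eta\sqrt\varepsilon K$, so that $Z\ge\exp(cN^2)$. Take $V=Y$. Using $Y_{N+1}=0$, Lemma 4(d) and (19), we get
$$\ell_kY_k=-Z(1+o(1)),\qquad0\le k\le N.$$
In particular, $\ell_0x_0=-Z(1+o(1))$.

Taking $V=T$ and using (18) gives $\ell_kT_k=\ell_0x_0+O(\delta\|\ell_0\|+R)$. For $k=0$, Lemma 4(b) then yields
$$\|\ell_0\|\le\frac{C(Z+\delta\|\ell_0\|)}{\varepsilon R},$$
so $\|\ell_0\|=O(Z/(\varepsilon R))$. With Lemma 4(c) we conclude that, for $0\le k\le N$,
$$\ell_kT_k=-Z(1+o(1)),\qquad\ell_kU_k=O(Z/\varepsilon),\qquad\|\ell_k\|=O\Big(\frac Z{\varepsilon\|x_k\|}\Big).\tag{22}$$

*The sign of (21).* Let $k<N$ and $\|x_k\|\le\sqrt\delta$. Write $x_k-x_{k+1}=\alpha T_{k+1}+\beta U_{k+1}$. Lemma 4(b,c) gives $\|\beta U_{k+1}\|=O(\|x_k\|)$, and hence $\beta=O(\delta)$. Comparing $y$-components gives $\alpha=1/\rho-1+o(1)$. By (22), the square bracket in (21) equals $-Z(1/\rho-1+o(1))$. By (20), the corresponding main term is negative.

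For $k=N$ the bracket is $\ell_0(x_N+x_0)-\psi(x_N)=-Z(1+o(1))$. This main term is therefore at most $-c\sqrt\varepsilon RZ/\delta^2$.

By (22), the main terms with $\|x_k\|>\sqrt\delta$ and all the error terms sum to $O(NRZ/(\varepsilon\delta))$. Since $\delta$ is exponentially small in $N$ and $\varepsilon\asymp1/N$, the term $k=N$ dominates them. Hence $\lambda'(0)<0$ for large $N$. ∎
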